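# The block length needed for Liao-type exponents to detect robust stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Liao-type exponent of a triangular switched system is computed over a sequence of time blocks, and its negativity guarantees stability under small perturbations of linear growth. We determine how long the blocks have to be when their endpoints may be chosen freely. If a bounded real triangular system in $\mathbb R^d$ has stability radius $r>0$, then some Liao-type exponent with blocks of length at most $(\frac12\log d-\frac12\log\log d+C)/r$ is negative, where $C$ is an absolute constant. The size of the coefficients does not enter. The bound is optimal up to the value of $C$, already for periodic switching among constant diagonal matrices. It also holds for non-triangular systems if norms of transition matrices replace the diagonal entries, which gives a quantitative form of Millionshchikov's theorem on the central exponent.

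## 1. Introduction

Let $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ and for the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive absolute constants, which may change from line to line.

Let $A_i(\cdot)$, $i\in\mathcal I$, be continuous real $d\times d$ matrix functions with $\|A_i(t)\|\le\alpha$. Let $u$ be a switching law with switching times $\tau_n\uparrow+\infty$, and put $A(t)=A_{u(t)}(t)$. We consider the quasi-linear system
$$\dot x(t)=A(t)x(t)+F_{u(t)}(t,x(t)),\qquad \|F_i(t,x)\|\le L\|x\|. \tag{1.1}$$
The *stability radius* $r(A)$ is the supremum of those $L$ for which all solutions of all such systems decay exponentially.

For upper-triangular subsystems, Dai, Huang and Xiao [4, 5] gave a sufficient condition for $r(A)>0$. In [5], up to $\Delta$ consecutive switching intervals are grouped into a block, and the largest integral of a diagonal entry is taken on each block. The upper time average of these maxima is the *Liao-type exponent*, and the condition is that it be negative. The grouping is the new feature of [5], and [5, Example 2.2] shows that it can change the sign of the exponent. This raises the question studied here: *how long must the blocks be before a robustly stable system passes the test?*

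We show that, when blocks may end at arbitrary times, the worst-case answer is
$$\frac{\ell_d+O(1)}{r(A)},\qquad\text{where }\ \ell_d=\tfrac12\log d-\tfrac12\log\log d. \tag{1.2}$$
So a failed test also carries information: if no choice of blocks of length at most $T$ gives a negative exponent, then $r(A)\le(\ell_d+C)/T$. The answer has three features:

(i) it depends neither on $\alpha$ nor on the frequency of switching;

(ii) it is the same for diagonal systems, triangular systems and, with the exponent defined through transition matrices, arbitrary systems;

(iii) a randomly displaced grid, chosen from $d$ and $r(A)$ alone, almost surely achieves the leading term $\frac12\log d$.

Let us compare this with earlier work. The qualitative converse of the test is classical. Vinograd's upper central exponent, defined with blocks whose length tends to infinity, is attained by arbitrarily small perturbations. This was proved by Vinograd for diagonal systems [2, §13] and by Millionshchikov in general [10]. Sergeev [12] studied formulas for this exponent on non-uniform time scales, and Dai [3] applied Liao-type exponents to randomly switched systems. Millionshchikov's method rotates a solution once per block of a fixed grid, through an angle limited by $L$ and $\alpha$. The block length it yields therefore depends on $\alpha$. Example 3.4 below shows that this dependence is unavoidable for a fixed grid.

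For a constant stable matrix there are bounds on $\|e^{tA}\|$ in terms of the complex radius $r_{\mathbb C}$, the reciprocal of the resolvent bound on the imaginary axis; see [7]. Standard facts on Hankel operators [6] give $\int_0^\infty t\|e^{tA}\|_F^2\,dt\le d/r_{\mathbb C}^2$, which suggests the term $\frac12\log d$. These frequency-domain arguments are not available for time-varying systems under real memoryless perturbations. In that setting we know of no earlier bound on the block length in terms of $r(A)$ and $d$ alone.

Section 2 gives the definitions and an example that needs long blocks. Section 3 proves the matching upper bound, stated in Theorem 3.1. Section 4 contains concluding remarks.

## 2. The block length of the Liao-type exponents

From now on $A:[0,\infty)\to\mathbb R^{d\times d}$ is any measurable function with $\|A(t)\|\le\alpha$ for some $\alpha$, and $\Phi_A(t,s)$ is its transition matrix. Put
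$$\lambda(A)=\limsup_{t\to\infty}\frac1t\log\|\Phi_A(t,0)\|,\qquad \Lambda_A(L)=\sup_B\lambda(A+B),$$
where $B$ ranges over continuous real matrix functions with $\|B(t)\|\le L$. Let
$$r(A)=\sup\{L>0:\Lambda_A(L)<0\},\qquad \sup\emptyset=0.$$
A related radius for uniform stability is studied in [8].

Let $M_L(t)$ be the supremum of $\|x(t)\|$ over absolutely continuous $x$ with $\|x(0)\|=1$ and $\|\dot x-Ax\|\le L\|x\|$ a.e. Then
$$\Lambda_A(L)=\limsup_{t\to\infty}\frac1t\log M_L(t). \tag{2.1}$$
Indeed, these $x$ are the solutions of $\dot x=(A+B)x$ with $B$ measurable and $\|B\|\le L$, so "$\le$" is clear. Let $\mu$ be smaller than the right side, and suppose a continuous $B$ has been chosen on $[0,s]$ with $B(s)=0$. Changing a perturbation on $[0,s]$ changes $\|\Phi_{A+B}(t,0)\|$ by a factor at most $e^{2(\alpha+L)s}$. Also, $\Phi_{A+B}(t,s)$ is continuous in $B\in L^1[s,t]$. Hence $B$ extends continuously to some $t>s+1$ with $B(t)=0$ and $\|\Phi_{A+B}(t,0)\|\ge e^{\mu t}$. Iteration proves (2.1).

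By (2.1), all solutions of (1.1) decay exponentially when $L<r(A)$. Adding a multiple of the identity to $B$ gives $\Lambda_A(L+\varepsilon)\ge\Lambda_A(L)+\varepsilon$. So for $L>r(A)$ some continuous linear perturbation is destabilizing, and $r(A)$ is the radius described in Section 1. The same inequality shows that $r(A)\le\alpha$.

**Definition 2.1.** A *partition* is a sequence $\mathbf t=(0=t_0<t_1<\cdots)$ with $t_k\to\infty$ and finite mesh $|\mathbf t|=\sup_k(t_k-t_{k-1})$. Put
$$\Omega(A,\mathbf t)=\limsup_{n\to\infty}\frac1{t_n}\sum_{k=1}^n\log\|\Phi_A(t_k,t_{k-1})\|.$$
For upper-triangular $A$, the *Liao-type exponent* is
$$\chi(A,\mathbf t)=\limsup_{n\to\infty}\frac1{t_n}\sum_{k=1}^n\max_{1\le j\le d}\int_{t_{k-1}}^{t_k}A^{jj}(t)\,dt .$$
The corresponding *block lengths* are
$$T_\Omega(A)=\inf\{|\mathbf t|:\Omega(A,\mathbf t)<0\},\qquad T_\chi(A)=\inf\{|\mathbf t|:\chi(A,\mathbf t)<0\}.$$

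The exponent of [5] is $\chi(A,\mathbf t)$ with $t_k=\tau_{n_k}$ and $n_k-n_{k-1}\le\Delta$. A switching law may repeat an index, so any instant can be listed as a switching time. Corollary 3.3 treats the case where this is forbidden.

For triangular $A$, the diagonal entries of $\Phi_A(t,s)$ are $\exp\int_s^tA^{jj}$. Hence
$$\chi(A,\mathbf t)\le\Omega(A,\mathbf t),\qquad T_\chi(A)\le T_\Omega(A), \tag{2.2}$$
with equality for diagonal $A$.

Our examples rest on the fact that brief peaks hardly affect the radius.

**Lemma 2.2.** *Let $\phi_j\ge0$ be Lipschitz and $q_j$-periodic, and let $J_j=\int_0^{q_j}(e^{2\phi_j}-1)\,dt$. For $A=\operatorname{diag}(\dot\phi_1-\gamma,\dots,\dot\phi_d-\gamma)$,*
$$\Lambda_A(L)\le-\gamma+L+\frac L2\max_j\Big(\frac{J_j}{q_j}+L^2J_j^2\Big).$$

*Proof.* Let $h_j$ be the periodic function with minimum $1$ and $\dot h_j=L(J_j/q_j+1-e^{2\phi_j})$. Then $1\le h_j\le1+LJ_j$. For a solution of $\dot x=(A+B)x$, write $x_j=e^{\phi_j-\gamma t}y_j$ and $V=\sum_jh_jy_j^2$. Since $e^{-\phi_j}\le1$, the Cauchy inequality gives
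$$\dot V\le\sum_j\big(\dot h_j+Lh_j^2+Le^{2\phi_j}\big)y_j^2=L\sum_j\Big(2h_j+\frac{J_j}{q_j}+(h_j-1)^2\Big)y_j^2 .$$
The Gronwall inequality finishes the proof. $\square$

**Example 2.3.** Let $d\ge20$ and $m=\lfloor d/2\rfloor-2\ge8$. Put
$$T=\frac{m^2}8,\qquad H=\frac12\log\frac m{3\log m}>0,\qquad\gamma=\frac HT .$$
Let $\zeta_q$ be the $q$-periodic function equal to $\min(t,1,3-t)$ on $[0,3]$ and to $0$ on $[3,q]$. As $\phi_1,\dots,\phi_d$ take the $2m+4$ functions
$$H\zeta_q(t-i),\qquad q\in\{m,m+4\},\quad i\in\mathbb Z/q\mathbb Z,$$
together with the zero function if $d$ is odd. Then $A=\operatorname{diag}(\dot\phi_j-\gamma)$ switches periodically, at integer times, among finitely many constant diagonal matrices.

We claim that
$$\max_j\big(\phi_j(t)-\phi_j(s)\big)\ge\gamma(t-s)\qquad\text{if }0<t-s\le T. \tag{2.3}$$
Choose an integer $i$ with $1\le t-i\le2$. Then $\zeta_q(t-i)=1$ for both values of $q$, so (2.3) holds whenever $\zeta_q(s-i)=0$ for one of them.

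Suppose $t-s<2$. If $s\le i$, then $\zeta_m(s-i)=0$. If $s>i$, then $\zeta_m(\cdot-i)+\zeta_m(\cdot-i-1)$ has slope $1$ on $[s,t]$, so the maximum in (2.3) is at least $H(t-s)/2\ge\gamma(t-s)$.

Suppose $t-s\ge2$ and $\zeta_q(s-i)\ne0$ for both $q$. Then $t-s$ is at distance less than $2$ from $km$ and from $l(m+4)$, for some integers $k,l\ge1$. So $4l$ is at distance less than $4$ from $m\mathbb Z$. But $l(m+4)<T+2$ gives $4\le4l<m/2\le m-4$, a contradiction. This proves (2.3).

By (2.3), $\chi(A,\mathbf t)\ge0$ whenever $|\mathbf t|\le T$. Thus $T_\chi(A)\ge T$.

On the other hand, $J_j\le3e^{2H}=m/\log m$ and $\gamma\le4m^{-2}\log m$. For $L\le\gamma$ we get $L^2J_j^2\le16/m^2\le1/\log m$, and Lemma 2.2 gives $\Lambda_A(L)\le-\gamma+L(1+1/\log m)$. Hence $r(A)\ge\gamma/(1+1/\log m)$. Since $m\ge3d/8$,
$$r(A)\,T_\chi(A)\ge\frac H{1+1/\log m}\ge H-\frac12\ge\ell_d-2. \tag{2.4}$$

## 3. A sharp converse of the stability criterion

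The main result says that Example 2.3 is extremal up to an additive constant.

**Theorem 3.1.** *There is an absolute constant $C$ such that every bounded measurable $A:[0,\infty)\to\mathbb R^{d\times d}$ with $r(A)>0$ satisfies*
$$T_\Omega(A)\le\frac{\ell_d+C}{r(A)}.$$
*If $A$ is upper triangular, the same bound holds for $T_\chi(A)$. For every $d\ge20$ there is a periodic switching system with constant diagonal subsystems such that $r(A)>0$ and $T_\chi(A)=T_\Omega(A)\ge(\ell_d-2)/r(A)$.*

We derive it from an estimate that does not assume stability.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $A$ be bounded and measurable, let $L>0$, and let $P\ge5$ be an integer.*

(a) *If the points $t_k$, $k\ge1$, are independent and uniform on $[kP/L,(kP+1)/L]$, then almost surely*
$$\Omega(A,\mathbf t)\le\Lambda_A(L)-L+\frac L{2P}\log(Cd).$$

(b) *There is a partition with $|\mathbf t|\le(P+1)/L$ and*
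$$\Omega(A,\mathbf t)\le\Lambda_A(L)-L+\frac L{2P}\log\Big(C\Big(\frac dP+P^8\Big)\Big).$$

*Proof.* Replacing $A(t)$ by $L^{-1}A(t/L)$, we may assume $L=1$. Adding a constant multiple of the identity, we may assume $\Lambda_A(1)=1-1/P$. The term $\Lambda_A(1)-1=-1/P$ can be absorbed in $C$, so it suffices to bound $\Omega(A,\mathbf t)$ by the logarithmic terms.

Write $I_k=[k,k+1]$. A star denotes the dual norm. We say that $p$ *norms* $v$ for a norm $N$ if $N^*(p)=1$ and $\langle p,v\rangle=N(v)$. We shall use that every centered Gaussian vector $X$ in a Euclidean space satisfies
$$\mathbb E\|X\|^a\ge c\,(\mathbb E\|X\|^2)^{a/2},\qquad a\in\{2/5,1/2\}. \tag{3.1}$$
This follows from $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$ and the Hölder inequality.

**Step 1. Lyapunov norms.** Substitute $x=\Phi_A(t,0)y$ and put $|y|_t=\|\Phi_A(t,0)y\|$. Call an absolutely continuous path *admissible* if $|\dot y(t)|_t\le|y(t)|_t$ a.e.; this means $\|\dot x-Ax\|\le\|x\|$. Following the usual construction of extremal norms, define
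$$N_t(v)=\sup\big\{e^{t-t'}|y(t')|_{t'}:\ t'\ge t,\ y\text{ admissible},\ y(t)=v\big\}.$$
This is finite by (2.1), since $\Lambda_A(1)<1$. It is a norm, being the supremum of $e^{t-t'}\|\Phi_{A+B}(t',t)\Phi_A(t,0)v\|$ over $t'\ge t$ and measurable $B$ with $\|B\|\le1$.

We have $N_t(v)\ge|v|_t$, and $e^{-t}N_t(y(t))$ is nonincreasing along admissible paths. Since $e^tv$ is admissible, $N_t$ is nonincreasing in $t$, and $N_t^*$ is nondecreasing.

Fix $v,w\ne0$ and put $n(t)=N_t(v)$ and $\nu(t)=N_t^*(w)$. At points of differentiability,
$$|v|_t|p|_t^*\le n(t)+|n'(t)|\qquad\text{if $p$ norms $v$ for $N_t$}, \tag{3.2}$$
$$|w|_t^*|q|_t\le\nu(t)+|\nu'(t)|\qquad\text{if $q$ norms $w$ for $N_t^*$}. \tag{3.3}$$
To prove (3.2), let $|\xi|_t<|v|_t$. For small $h>0$, the path on $[t-h,t]$ that starts at $v$ and has velocity $\xi$ is admissible. Hence
$$n(t)+h\langle p,\xi\rangle\le N_t(v+h\xi)\le e^hn(t-h).$$
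Let $h\downarrow0$ and take the supremum over $\xi$. Similarly, $|\xi|_t<|q|_t$ gives $N_{t+h}(q+h\xi)\le e^h$ for small $h$. So $\nu(t)+h\langle w,\xi\rangle\le e^h\nu(t+h)$, and (3.3) follows.

**Step 2. A scalar weight.** We construct a measurable $\theta:[0,\infty)\to(0,1]$ such that the Euclidean norms $[v]_t=|v|_t/\theta(t)$ satisfy, for all $k\ge0$ and all $v,w$,
$$\int_{I_k}[w]_t^*\,dt\le eN_{k+1}^*(w),\qquad\int_{I_k}[v]_t^{1/2}\,dt\le8N_k(v)^{1/2}. \tag{3.4}$$

Fix $k$. Let $\mathcal W$ be the set of measurable $\omega:I_k\to[0,1]$ such that
$$\int_{I_k}\omega(t)|w|_t^*\,dt\le eN_{k+1}^*(w)\qquad\text{for all }w.$$
It is convex, weakly compact in $L^2$, and contains a positive constant. The functional $\int\log\omega$ is concave and, by Fatou's lemma, upper semicontinuous. It therefore has a maximizer $\theta\in\mathcal W$, which we may take positive everywhere. This is the log-optimal choice familiar from portfolio theory [1]. Comparing $\theta$ with $(1-\varepsilon)\theta+\varepsilon\omega$ and letting $\varepsilon\downarrow0$, we get by monotone convergence
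$$\int_{I_k}\frac\omega\theta\,dt\le1\qquad\text{for all }\omega\in\mathcal W. \tag{3.5}$$
The first inequality in (3.4) holds because $\theta\in\mathcal W$.

For the second, fix $v\ne0$. Put $\tilde N_t=e^{k-t}N_t$, which is nonincreasing along admissible paths, and $f(t)=\tilde N_t(v)$. By (3.2), for a.e. $t$,
$$|v|_t|p|_t^*\le|f'(t)|\qquad\text{if $p$ norms $v$ for $\tilde N_t$}. \tag{3.6}$$
In particular $|f'|\ge f\ge|v|_t/e$ on $I_k$. So $\omega(t)=|v|_t/(4|f'(t)|)$ lies in $(0,1)$.

Let $J=[a,b]\subset I_k$ be an interval on which $\frac34\mu\le f\le\mu$ for some $\mu>0$. We claim that $\omega\mathbf 1_J\in\mathcal W$. Given $w\ne0$, let $\xi(t)$ be the vector with $|\xi(t)|_t=1$ and $\langle w,\xi(t)\rangle=|w|_t^*$. Put
$$z(t)=\mu\int_a^t\omega(s)\xi(s)\,ds.$$
We show that the two paths $v\pm z$ are both admissible on $J$. The idea is that an upper bound for either one forces a lower bound for the other.

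Let $t_*$ be the largest point of $J$ such that both are admissible on $[a,t_*]$. Then $\tilde N_{t_*}(v\pm z(t_*))\le\mu$. Suppose $t_*<b$. For $t>t_*$ close to $t_*$,
$$\tilde N_t(v\pm z(t))\le\tilde N_{t_*}(v\pm z(t))\le\tfrac54\mu .$$
If $p$ norms $v$ for $\tilde N_t$, it follows that
$$\langle p,v\pm z(t)\rangle=2f(t)-\langle p,v\mp z(t)\rangle\ge\mu/4 .$$
By (3.6), for a.e. such $t$,
$$|v\pm z(t)|_t\ge\frac\mu{4|p|_t^*}\ge\mu\,\omega(t)=|\dot z(t)|_t .$$
This contradicts the choice of $t_*$. So $t_*=b$, and $\tilde N_{k+1}(z(b))\le\mu$ by the triangle inequality. Therefore
$$\mu\int_J\omega(t)|w|_t^*\,dt=\langle w,z(b)\rangle\le\mu\,eN_{k+1}^*(w),$$
which proves the claim.

By the Cauchy inequality and (3.5),
$$\int_J[v]_t^{1/2}dt\le\Big(\int_J\frac\omega\theta\Big)^{1/2}\Big(\int_J4|f'|\Big)^{1/2}\le\mu^{1/2}.$$
Take $\mu_i=(3/4)^iN_k(v)$ for $i\ge0$. The sets $\{\mu_{i+1}<f\le\mu_i\}$ are intervals covering $I_k$. Exhaust each by compact intervals and sum. Since $\sum_i(3/4)^{i/2}<8$, we obtain (3.4).

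**Step 3. An intermediate Euclidean norm.** We show that for every $k\ge1$ there is a Euclidean norm $\|\cdot\|_E$ with
$$N_{k+1}\le C\|\cdot\|_E,\qquad N_{k-1}^*\le C\|\cdot\|_E^* . \tag{3.7}$$
The factorization behind this is a case of Pisier's theorem [11], in the quasi-normed form of Kalton and Tam [9]. We include a direct proof, based on the truncation and smoothing ideas of that theory.

Put
$$Z=\Big\{\int_{I_{k-1}}b(s)\,ds:\ [b(s)]_s\le1\Big\},\qquad\rho(y)=\int_{I_k}[y]_t^{1/2}dt .$$
The set $Z$ is a symmetric convex body with support function $\int_{I_{k-1}}[w]_s^*ds$. The function $\rho$ is continuous, subadditive, positive off $0$, and homogeneous of degree $1/2$. By (3.4), $N_k\le e$ on $Z$, and so $\rho\le8\sqrt e$ on $Z$.

Let $\Gamma>0$ be the least constant for which some Euclidean norm satisfies
$$\|\cdot\|_E\le1\ \text{ on }Z,\qquad\rho\le\Gamma\|\cdot\|_E^{1/2}.$$
The minimum exists by compactness. Fix such a norm. We show that $\Gamma\le C$.

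There are finitely many $z_j\in Z$, convex weights $\pi_j$, and a finitely supported random vector $y$ such that
$$\rho(y)=\Gamma/2,\qquad\mathbb E\,yy^{\mathrm T}\preceq\sum_j\pi_jz_jz_j^{\mathrm T}.$$
Otherwise we could strictly separate the compact set $\operatorname{conv}\{yy^{\mathrm T}:\rho(y)=\Gamma/2\}$ from the closed convex set $\operatorname{conv}\{zz^{\mathrm T}:z\in Z\}-\{S\succeq0\}$. This would give a positive quadratic form that is at most $1$ on $Z$ and at least $1$ on $\{\rho=\Gamma/2\}$, contrary to the minimality of $\Gamma$.

Let $g=(g_j)$ be standard Gaussian and put $G=\sum_j\sqrt{\pi_j}\,g_jz_j$. Then $\mathbb E[G]_t^2\ge\mathbb E[y]_t^2$ for all $t$. By (3.1) and Jensen's inequality,
$$\mathbb E\rho(G)\ge c\,\Gamma. \tag{3.8}$$

Write $z_j=\int_{I_{k-1}}b_j$ with $[b_j(s)]_s\le1$, and put $b_g=\sum_j\sqrt{\pi_j}\,g_jb_j$. Then $\mathbb E[b_g(s)]_s^2\le1$. For $0<\eta<1$ define
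$$\psi_s(b)=\frac b{(1+\eta^2[b]_s^2)^{1/2}},\qquad W(g)=\int_{I_{k-1}}\psi_s(b_g(s))\,ds\in\eta^{-1}Z .$$
The map $W$ is odd, so its Hermite expansion is $W_1+W_3+\cdots$. In the norm $[\cdot]_s$, the operator $\mathrm{Id}-D\psi_s(b)$ has norm at most $\frac32\eta^2[b]_s^2$. Gaussian integration by parts therefore gives
$$\mathbb E(g_jW)=\sqrt{\pi_j}\,(z_j-z_j'),\qquad z_j'\in\tfrac32\eta^2Z .$$
Hence $(\mathbb E\|G-W_1\|_E^2)^{1/2}\le\frac32\eta^2$.

With $g'$ an independent copy of $g$, Mehler's formula gives
$$X(g):=\eta^{-1}\,\mathbb E_{g'}W\big(\eta g+\sqrt{1-\eta^2}\,g'\big)=W_1+\eta^2W_3+\eta^4W_5+\cdots .$$
By convexity $X\in\eta^{-2}Z$, and by orthogonality $(\mathbb E\|X-W_1\|_E^2)^{1/2}\le\eta$. So (3.8) yields
$$c\,\Gamma\le\mathbb E\rho(X)+\mathbb E\rho(G-X)\le8\sqrt e/\eta+\Gamma\sqrt{3\eta}.$$
Taking $\eta$ to be a small absolute constant gives $\Gamma\le C$.

It remains to deduce (3.7). We have $\langle w,v\rangle\le[w]_t^*[v]_t$ for every $t$. By Markov's inequality, on any unit interval $I$ there is a point where both $[w]_t^*$ and $[v]_t^{1/2}$ are at most three times their means. Thus
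$$\langle w,v\rangle\le27\int_I[w]_t^*\,dt\,\Big(\int_I[v]_t^{1/2}dt\Big)^2 .$$
For $I=I_k$ the right side is at most $CN_{k+1}^*(w)\|v\|_E$. For $I=I_{k-1}$ it is at most $C\|w\|_E^*N_{k-1}(v)$. This proves (3.7).

**Step 4. Mean size of the transition matrix.** Put
$$K(t,s)=\max_{v\ne0}\frac{[v]_t}{[v]_s}=\frac{\theta(s)}{\theta(t)}\|\Phi_A(t,s)\|,\qquad\beta(i,j)=\Big(\int_{I_j}\int_{I_i}K(t,s)^{2/5}\,ds\,dt\Big)^5 .$$
We prove that, for integers $i\ge0$, $j$ and $k$,
$$\beta(i,j)\le Cd\qquad\text{if }j\ge i+3, \tag{3.9}$$
$$\sum_{l=1}^{P-2}\beta(k-P+l,\,k+l)\le C(d+P^9)\qquad\text{if }k\ge P. \tag{3.10}$$

Fix $k$, and let $0\le i\le k-2$ and $j\ge k+1$. In this step we use coordinates in which the norm $\|\cdot\|_E$ of (3.7) is the standard one. By monotonicity,
$$N_t\le C\|\cdot\|\quad(t\ge k+1),\qquad N_s^*\le C\|\cdot\|\quad(s\le k-1). \tag{3.11}$$
Write $[v]_t=\|U_tv\|$ with $U_t$ symmetric positive definite, and put $V_s=U_s^{-1}$. Then $[w]_s^*=\|V_sw\|$ and $K(t,s)=\|U_tV_s\|$.

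Let $g$ be standard Gaussian in $\mathbb R^d$ and let $S$ be any matrix. Apply (3.4) and (3.11) to $Sg$, take expectations, and use (3.1). This gives
$$\int_{I_j}\|U_tS\|_F^{1/2}dt\le C\|S\|_F^{1/2},\qquad\int_{I_i}\|V_sS\|_F^{1/2}ds\le C\|S\|_F^{1/2}. \tag{3.12}$$
By Jensen's inequality the same holds with exponent $2/5$. Using the first estimate with $S=V_s$ and then the second with $S=\mathrm{Id}$, we get (3.9), with the choice $k=i+2$.

For (3.10), let $\Pi_t$ be the spectral projection of $U_t$ for the eigenvalues larger than $P^2$, and put $U_t'=U_t\Pi_t$. Define $V_s'$ from $V_s$ in the same way. The identity
$$UV=U'V+(\mathrm{Id}-\Pi)UV'+(U-U')(V-V')$$
gives $K(t,s)\le\|V_sU_t'\|_F+\|U_tV_s'\|_F+P^4$. By (3.12),
$$\beta(i,j)\le C(a_j+a_i^*+P^8), \tag{3.13}$$
where
$$a_j=\Big(\int_{I_j}\|U_t'\|_F^{2/5}dt\Big)^5,\qquad a_i^*=\Big(\int_{I_i}\|V_s'\|_F^{2/5}ds\Big)^5 .$$
We show that a large $a_j$ forces $N_t$ to drop on $I_j$, so that the sum of the $a_j$ is controlled by a telescoping sum.

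Fix $v\ne0$. Put $n(t)=N_t(v)$, $\varepsilon=|n'(t)|/n(t)$ and $\kappa(t)=\|U_t'v\|/\|U_tv\|\le1$. We claim that for a.e. $t$,
$$\kappa^2\le3\varepsilon+2N_t(\Pi_tv)/n(t). \tag{3.14}$$
We may assume $\varepsilon\le1$. Let $p$ norm $v$ for $N_t$, and put
$$\hat v=\frac{U_tv}{\|U_tv\|},\qquad\hat p=\frac{\|U_tv\|}{n(t)}\,U_t^{-1}p .$$
Then $\langle\hat p,\hat v\rangle=1$, and $\|\hat p\|\le1+\varepsilon$ by (3.2). So $\|\hat p-\hat v\|^2=\|\hat p\|^2-1\le3\varepsilon$. Consequently
$$\kappa^2=\langle\hat v,\Pi_t\hat v\rangle\le\sqrt{3\varepsilon}\,\kappa+\langle\hat p,\Pi_t\hat v\rangle\le\frac{3\varepsilon+\kappa^2}2+\frac{N_t(\Pi_tv)}{n(t)},$$
which is (3.14).

Multiply (3.14) by $n(t)$ and integrate over $I_j$. Using (3.11) and $n(j)-n(t)\le n(j)-n(j+1)$, we get
$$n(j)\int_{I_j}\kappa^2dt\le4\big(n(j)-n(j+1)\big)+C\int_{I_j}\|\Pi_tv\|\,dt .$$
The Hölder inequality, (3.4) and (3.11) now give
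$$\begin{aligned}\Big(\int_{I_j}\|U_t'v\|^{2/5}dt\Big)^5&\le\int_{I_j}\kappa^2dt\,\Big(\int_{I_j}\|U_tv\|^{1/2}dt\Big)^4\le8^4\,n(j)^2\int_{I_j}\kappa^2dt\\&\le C\|v\|\Big(N_j(v)-N_{j+1}(v)+\int_{I_j}\|\Pi_tv\|\,dt\Big).\end{aligned}$$
Put $v=g$ and take expectations. By Jensen's inequality and (3.1),
$$a_j\le C\,\mathbb E\Big(\|g\|\big(N_j(g)-N_{j+1}(g)\big)\Big)+C\int_{I_j}\sqrt{d\operatorname{rank}\Pi_t}\,dt .$$
We have
$$\operatorname{rank}\Pi_t\le\min\big(d,\ \|U_t\|_F^2/P^4\big)\le\sqrt d\,\|U_t\|_F/P^2 .$$
So the last integral is at most $Cd/P$, by (3.12) with $S=\mathrm{Id}$. Summing over $j$,
$$\sum_{j=k+1}^{k+P-2}a_j\le C\,\mathbb E\big(\|g\|N_{k+1}(g)\big)+Cd\le Cd .$$

The same argument applies to $V_s$ and $\nu(s)=N_s^*(w)$. One uses (3.3) in place of (3.2), the values $\nu(i+1),\nu(i)$ in place of $n(j),n(j+1)$, and the bound $\int_{I_i}\|V_sw\|^{1/2}ds\le(e\,\nu(i+1))^{1/2}$ from (3.4). It gives $\sum_{i=k-P+1}^{k-2}a_i^*\le Cd$. Together with (3.13), this proves (3.10).

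**Step 5. Choice of the partition.** Let $1\le i_1<i_2<\cdots$ be integers with $3\le i_{k+1}-i_k\le P$. Let the $t_k$ be independent and uniform on $I_{i_k}$. The variables
$$X_k=K(t_{k+1},t_k)^{2/5}\big/\beta(i_k,i_{k+1})^{1/5}$$
have mean $1$. Those with even index are independent, and so are those with odd index. By the Cauchy inequality, $\mathbb E\prod_{k<n}X_k^{1/2}\le1$. By the Borel–Cantelli lemma, almost surely $\prod_{k<n}X_k^{1/2}\le n^2$ for all large $n$. Moreover
$$\sum_{k=1}^{n-1}\log\|\Phi_A(t_{k+1},t_k)\|=\sum_{k=1}^{n-1}\log K(t_{k+1},t_k)+\log\frac{\theta(t_n)}{\theta(t_1)},$$
and $\theta\le1$. Hence, almost surely,
$$\Omega(A,\mathbf t)\le\limsup_{n\to\infty}\frac1{2i_n}\sum_{k=1}^{n-1}\log\beta(i_k,i_{k+1}). \tag{3.15}$$
Taking $i_k=kP$ and using (3.9) proves (a).

For (b), put $D=C(d/P+P^8)$ with $C$ large. By (3.10) and the concavity of the logarithm, for every $k\ge0$ the average of $\log\beta(kP+l,(k+1)P+l)$ over $1\le l\le P-2$ is at most $\log D$. Fix an integer $R\ge\max\{2,2\log(Cd)\}$, with $C\ge1$ as in (3.9). For each $n\ge0$ there is then an offset $l_n\in\{1,\dots,P-2\}$ with
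$$\sum_{k=nR}^{nR+R-2}\log\beta\big(kP+l_n,(k+1)P+l_n\big)\le(R-1)\log D .$$
Let the $n$-th group consist of the integers $kP+l_n$ with $nR\le k<nR+R$. The gap between consecutive groups lies in $[3,2P-3]$. If it exceeds $P$, insert one integer that splits it into two gaps in $[3,P]$.

Let $(i_k)$ be the resulting sequence. By (3.9), each group together with the following gap contributes at most
$$(R-1)\log D+2\log(Cd)\le R\log(eD)$$
to the sum in (3.15). An incomplete group contributes an amount bounded above, and the $n$-th group starts within $P$ of $nRP$. So almost surely $\Omega(A,\mathbf t)\le\frac1{2P}\log(eD)$, while $|\mathbf t|\le P+1$. This proves (b). $\square$

*Proof of Theorem 3.1.* Let $C$ be the constant of Theorem 3.2, and put $P=\lceil\ell_d+C'\rceil$ with $C'\ge5$. Since $d/\log d\ge\sqrt d$, we have $P\ge\frac14\log d$. Hence
$$d/P\le4e^{2\ell_d}\le4e^{2P-2C'}.$$
If $C'$ is a large absolute constant, it follows that $C(d/P+P^8)\le e^{2P}$.

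For $0<L<r(A)$, Theorem 3.2(b) now gives a partition with $\Omega(A,\mathbf t)\le\Lambda_A(L)<0$ and $|\mathbf t|\le(\ell_d+C'+2)/L$. Letting $L\uparrow r(A)$ proves the bound on $T_\Omega$. The other assertions follow from (2.2) and (2.4). $\square$

When the blocks must end at prescribed switching times, we obtain a bound on the parameter $\Delta$ of [5].

**Corollary 3.3.** *Let $A$ be upper triangular with $\|A(t)\|\le\alpha$ and $r(A)>0$. Let $\tau_0=0$ and $0<h\le\tau_n-\tau_{n-1}\le T_*$ for all $n$. Then there are integers $0=n_0<n_1<\cdots$ such that the Liao-type exponent for the partition $(\tau_{n_k})$ is negative and*
$$n_k-n_{k-1}\le\frac{\frac12\log d+3\alpha T_*+C}{h\,r(A)}\qquad\text{for all }k.$$

*Proof.* Apply Theorem 3.2(a) with
$$P=\big\lceil\tfrac12\log(Cd)+2\alpha T_*\big\rceil+5,\qquad L=\frac{P+1}{P+2}\,r(A).$$
Move each $t_k$ to the first switching time not before it. Each maximum in the definition of $\chi$ changes by at most $2\alpha T_*$. Repeated points contribute zero and are discarded. By (2.2), the new exponent is at most $\Lambda_A(L)<0$. The new blocks have length at most $(P+2)/r(A)+T_*$, and $T_*\le\alpha T_*/r(A)$. Dividing by $h$ gives the bound. $\square$

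The next example shows that the random displacement in Theorem 3.2(a) cannot be omitted.

**Example 3.4.** Let $d=2$, let $T>0$ be arbitrary, and let $0<\varepsilon<T$. Let $\phi_1$ consist of tents of height $T$ and width $\varepsilon$ centered at the even multiples of $T$. Define $\phi_2$ likewise at the odd multiples. Put $A=\operatorname{diag}(\dot\phi_1-1,\dot\phi_2-1)$.

On the grid $t_k=kT$ we have $\chi(A,\mathbf t)=\Omega(A,\mathbf t)=0$. Yet Lemma 2.2 gives $r(A)\ge1/2$ when $\varepsilon$ is small. So no fixed uniform grid detects all planar diagonal systems of radius at least $1/2$. By Theorem 3.2(a), a randomly displaced grid with a suitable absolute step detects each of them almost surely.

## 4. Concluding remarks

We have proved a converse of the stability criterion of [5] whose block length is optimal up to an additive term $O(1/r(A))$. It adds the following to the earlier theory.

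(1) For a triangular system with $r(A)>0$, a search for a negative Liao-type exponent with free block endpoints can be confined to blocks of length at most $(\ell_d+C)/r(A)$. Neither term of $\ell_d$ can be improved.

(2) Theorem 3.2 is a finite-scale form of Millionshchikov's theorem with no dependence on $\sup_t\|A(t)\|$. Read from right to left, it turns a block exponent on a random grid into a lower bound for the growth that real perturbations of size $L$ can produce.

We have not optimized the absolute constants. The exact supremum of $r(A)T_\chi(A)$ is not determined here, even for $d=2$, and we do not claim that the term $\alpha T_*$ in Corollary 3.3 is optimal.
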